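\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bx}{\mathbf x}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\TV}{TV}

\title[Optimal size of condensed graphs]{Optimal Size of Condensed Graphs for Graph Convolutional Networks}
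\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph condensation replaces a large attributed graph by a small synthetic one on which graph neural networks behave almost identically. We determine how many vertices are needed, in the worst case, to preserve within $\epsilon$ the mean output of every norm-bounded network with $L$ mean-aggregation layers and arbitrary width. For the ReLU activation and $d\ge \mathrm{poly}(1/\epsilon)$ features, the answer is $\epsilon^{-2}\min\{\kappa+\ln d,\ \epsilon^{-2L}\ln d\}$, up to factors depending only on $L$. Here $\kappa$ is a sparsity index, equal to the order divided by the degree for regular graphs. Thus dense graphs can be condensed at the Monte Carlo rate at every depth, while general graphs need order $\epsilon^{-2L-2}\ln d$ vertices, however the synthetic edges, weights and features are chosen. We also show that the optimal exponent of $1/\epsilon$ changes from $2L+2$ to $2L$ for scalar features, and to $L+2$ for smooth activations.
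\end{abstract}

\maketitle

\section{Introduction}

Graph convolutional networks (GCNs) compute the representation of a vertex by repeatedly averaging over its neighbors \cite{HYL,KW}. On a large graph this is expensive, and the expense recurs for every architecture that is tried. Graph condensation \cite{Jin} builds one small graph, with synthetic edges, weights and features, to be used in place of the original.

A standard objective asks that every network in a given class have nearly the same mean output on both graphs \cite{Liu}. The recent position paper \cite{Gupta} argues that condensation should not be tied to one model, and it asks for the smallest gap attainable under a size budget. To our knowledge, no matching upper and lower bounds for this trade-off are known for nonlinear networks.

Two lines of work come closest. The first is graph limit theory. The regularity and sampling lemmas of Levie \cite{Levie} yield approximating graphs of order $2^{O(\epsilon^{-2})}$. They cover all message passing networks with Lipschitz layers, a larger class than ours, but they are informative only for dense graphs. Compactness results that include sparse graphs appear in \cite{AGL}, and rates for one fixed network on random graphs appear in \cite{KBV}.

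The second line is neighbor sampling. Sato, Yamada and Kashima \cite{SYK} approximate one $L$-layer network at one vertex by a sampled tree of size $\epsilon^{-2L}$, up to logarithms. This growth with the depth is known as neighbor explosion. It can be avoided when the goal is only to estimate a number, since multilevel estimators evaluate nested expectations of any fixed depth from $O(\epsilon^{-2-\gamma})$ samples, for every $\gamma>0$ \cite{SW}. Those estimators use signed differences, however, and they do not produce a graph.

\medskip

We ask how small a \emph{graph} can be if it reproduces within $\epsilon$ the mean outputs of \emph{all} GCNs of depth $L$ with bounded weights.

\medskip

We write $A\asymp B$ if $A/B$ lies between two positive constants depending only on $L$. Our results are the following.

\begin{itemize}
\item[(i)] For fixed $L$, every graph with $d$ features and sparsity index $\kappa$ can be condensed to $O(\epsilon^{-2}\min\{\kappa+\ln d,\epsilon^{-2L}\ln d\})$ vertices, whatever the width of the networks. Lipschitz training losses are preserved too. For dense graphs the size is also polynomial in $L$. See Theorem \ref{upper.thm} and Corollary \ref{dense.cor}.

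\item[(ii)] For the ReLU activation and $d\ge\mathrm{poly}(1/\epsilon)$, this bound is optimal jointly in $\epsilon$, $d$ and $\kappa$; see Theorem \ref{relu.thm}. Hence no condensation method avoids neighbor explosion. The main obstacle is that synthetic features are unconstrained. We overcome it by storing a probabilistically checkable proof in the features of the hard graph, which forces synthetic features to be close to genuine ones.

\item[(iii)] The explosion is not caused by the feature dimension. With a single feature the optimal size is $\epsilon^{-2L+o(1)}$; see Theorem \ref{scalar.thm}.

\item[(iv)] Smoothness halves the growth of the exponent. For smooth nonaffine activations and $d\ge\mathrm{poly}(1/\epsilon)$, the optimal size is $\epsilon^{-L-2+o(1)}\ln d$; see Theorem \ref{smooth.thm}.
\end{itemize}

Section \ref{prelim.section} sets up the problem. Section \ref{upper.section} states the general upper bound, and Section \ref{optimal.section} states the three optimality theorems. The arguments are given in Section \ref{proofs.section}, and Section \ref{conclusion.section} discusses their scope.

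\section{Preliminaries}\label{prelim.section}

This section describes the graphs, the networks and the measure of accuracy. We write $t_+=\max(t,0)$, $\aco$ for the absolutely convex hull, and $\TV$ for the total variation distance. For an affine form $\alpha$, the norm $\|\alpha\|_1$ is the sum of the absolute values of its coefficients, including the constant term.

\subsection{Attributed graphs}

A \emph{graph} is a tuple $\G=(V,\bP,\bx,\rho)$. Here $V$ is a finite set, $\bP=(P(v,u))$ is a row-stochastic aggregation matrix, $\bx:V\to[0,1]^d$ gives the features, and $\rho$ is a probability distribution on $V$, called the \emph{readout}. Typically $\rho$ is uniform on the training vertices. The graph is \emph{undirected} if $\bP$ is obtained by normalizing the rows of a symmetric nonnegative weight matrix. The \emph{sparsity index} is
\[
\kappa(\G)=\sum_{u\in V}\max_{v\in V}P(v,u).
\]
A simple unweighted graph of minimum degree $D$ has $\kappa(\G)\le |V|/D$, with equality if it is regular.

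The \emph{random walk} of $\G$ is the Markov chain $Z_0,Z_1,\ldots$ with initial law $\rho$ and transition matrix $\bP$. Conditioning on $Z_{-1}$ will mean no conditioning.

\subsection{Networks with bounded weights}

The activation $\sigma$ is always $1$-Lipschitz with $\sigma(0)=0$. Let $x_1,\ldots,x_d$ be the feature coordinates. The neurons of the input layer and of the $l$-th convolution layer are
\[
\Nc_0=\sigma\big(\aco\{1,x_1,\ldots,x_d\}\big),\qquad
\Nc_l=\sigma\big(\aco(\{1\}\cup\Nc_{l-1}\cup\bP\Nc_{l-1})\big).
\]
The networks of depth at most $L$ form the class
\[
\F_L=\aco(\{1\}\cup\Nc_0\cup\cdots\cup\Nc_L).
\]
A network $f\in\F_L$ is a formula that can be evaluated on any graph, giving a function $f_\G:V\to[-1,1]$.

This is the mean-aggregator architecture of \cite{HYL}, preceded by a vertex-wise input layer. The width is arbitrary, and the incoming weights and bias of each neuron have $\ell^1$-norm at most one. For ReLU, replacing the bound one by $R\ge1$ multiplies the outputs by at most $R^{L+2}$, so it only rescales the accuracy.

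\subsection{Condensation number}

For graphs $\G$ and $\Hc$ with readouts $\rho$ and $\rho'$, set
\[
\Delta_L(\G,\Hc)=\sup_{f\in\F_L}\big|\E_\rho f_\G-\E_{\rho'}f_\Hc\big|.
\]
This is the distribution matching criterion of \cite{Liu} for the class $\F_L$. The \emph{condensation number} $N_L(\epsilon,d,\kappa)$ is the least $n$ such that every undirected graph $\G$ with $\kappa(\G)\le\kappa$ admits an undirected graph $\Hc$ with at most $n$ vertices and $\Delta_L(\G,\Hc)\le\epsilon$. Our upper bounds also hold for directed $\G$, and our lower bounds also hold for directed $\Hc$.

\section{Condensation by layer-wise sampling}\label{upper.section}

Our construction samples one layer of vertices at a time, in the manner of \cite{CMX,Zou}. The next theorem shows that a single sample serves all networks. It is proved in Section \ref{upper.pf}.

\begin{theorem}\label{upper.thm}
Let $L\ge1$ and $0<\epsilon<1$. Put $\Lambda=\ln(5^{L+1}(d+1))$ and $B=CL^2\epsilon^{-2}$, where $C$ is a suitable absolute constant. For every graph $\G$ there is an undirected graph $\Hc$ with $\Delta_L(\G,\Hc)\le\epsilon$ and at most
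\[
(L+1)\,B\,\min\{\Lambda+\kappa(\G),\ \Lambda B^L\}
\]
vertices, each of which is a copy of a vertex of $\G$.

Suppose moreover that each vertex $v$ carries a $1$-Lipschitz loss $\ell_v$ with $|\ell_v(0)|\le1$, inherited by its copies. Then $\Hc$ can be chosen so that also
\[
\sup_{f\in\F_L}\big|\E_{v\sim\rho}\ell_v(f_\G(v))-\E_{v\sim\rho'}\ell_v(f_\Hc(v))\big|\le\epsilon.
\]
\end{theorem}

\begin{corollary}\label{dense.cor}
A simple graph of minimum degree at least $|V|/\kappa$ can be condensed with accuracy $\epsilon$ to $O(L^3(\kappa+L+\ln d)\epsilon^{-2})$ vertices, with an absolute implied constant.
\end{corollary}

\begin{remark}
By Theorem \ref{upper.thm}, minimizing the loss on $\Hc$ over any subclass of $\F_L$ gives a $2\epsilon$-minimizer on $\G$. Conversely, suppose that all vertices of both graphs carry the hinge loss $(1-t)_+$, and that $\Delta_L(\G,\Hc)>\epsilon$. There are then a network $f$ and a constant $c$ with $\E_{\rho'}f_\Hc>c>\E_\rho f_\G+\epsilon$. Training on $\Hc$ over $\{f,c\}$ selects $f$, which is not an $\epsilon$-minimizer on $\G$. In this sense $\Delta_L$ is the right criterion for model-independent condensation.
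\end{remark}

\section{Optimal size of condensed graphs}\label{optimal.section}

We now determine the condensation number in three regimes. The proofs are in Sections \ref{relu.pf}, \ref{scalar.pf} and \ref{smooth.pf}.

\subsection{ReLU networks}

Our main theorem states that, in the worst case, optimizing edges, weights and features gains only a constant factor over sampling.

\begin{theorem}\label{relu.thm}
There is an absolute constant $C_0$ with the following property. Let $\sigma(t)=t_+$, $L\ge1$, $0<\epsilon\le\epsilon_0(L)$, $d\ge\epsilon^{-C_0}$ and $2\le\kappa\le\infty$. Then
\[
N_L(\epsilon,d,\kappa)\asymp\epsilon^{-2}\min\{\kappa+\ln d,\ \epsilon^{-2L}\ln d\}.
\]
The lower bound is attained by simple unweighted graphs. It remains true if the features of $\Hc$ range over all of $\R^d$ and only networks with one neuron per layer have to be matched.
\end{theorem}

With few features, the last layer of vertices can be shared. This saves one factor $\epsilon^{-2}$ and essentially no more.

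\begin{theorem}\label{scalar.thm}
Let $\sigma(t)=t_+$, $L\ge1$, $1\le d\le2L$ and $\gamma>0$. There are $c,C>0$, depending only on $L$ and $\gamma$, such that for all sufficiently small $\epsilon$,
\[
c\,\epsilon^{-2L+\gamma}\le N_L(\epsilon,d,\infty)\le C\epsilon^{-2L}.
\]
\end{theorem}

\subsection{Smooth activations}

For activations such as $\tanh$, each layer costs a factor $\epsilon^{-1}$ instead of $\epsilon^{-2}$.

\begin{theorem}\label{smooth.thm}
Let $\sigma$ be infinitely differentiable and not affine on $[-1,1]$. Let $L\ge1$ and $\gamma>0$. There are $c,C>0$, depending only on $\sigma$, $L$ and $\gamma$, such that for all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-C_0}$,
\[
c\,\epsilon^{-L-2+\gamma}\ln d\le N_L(\epsilon,d,\infty)\le C\epsilon^{-L-2}\ln d.
\]
\end{theorem}

\section{Proofs}\label{proofs.section}

We call a graph \emph{layered}, with levels $U_0,\ldots,U_J$, if these sets partition its vertices, the readout is supported on $U_0$, and the walk moves from $U_j$ to $U_{j+1}$ for $j<J$. The values on $U_0$ of networks in $\F_J$ do not depend on the rows of the aggregation matrix indexed by $U_J$, so we leave those rows unspecified.

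\subsection{Proof of Theorem \ref{upper.thm}}\label{upper.pf}

Let $\xi_1,\xi_2,\ldots$ be independent uniform signs. We use the contraction principle \cite[proof of Theorem 4.12]{LT}. It states that if $T\subset\R^n$ is bounded, $\Phi$ is convex and increasing, and the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$, then
\[
\E\,\Phi\Big(\sup_{t\in T}\sum_i\xi_i\phi_i(t_i)\Big)\le\E\,\Phi\Big(\sup_{t\in T}\sum_i\xi_it_i\Big).
\]
The first lemma reduces a convex hull to single neurons and then removes the activation. For one graph convolution layer this is done in \cite[Theorem 5.1]{CS}. We iterate it with the exponential moments of \cite{GRS}.

\begin{lemma}\label{rad.lem}
For every graph $\G$ and all vertices $v_1,\ldots,v_n$,
\[
\E\sup_{f\in\F_L}\Big|\frac1n\sum_{i=1}^n\xi_if_\G(v_i)\Big|\le\sqrt{2\Lambda/n}.
\]
\end{lemma}

\begin{proof}
Fix $s>0$ and put $a=e^{s^2n/2}$. For a class $F$ of functions on $V$, let
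\[
\Psi(F)=\max_{v_1,\ldots,v_n}\E\sup_{f\in F}\exp\Big(s\Big|\sum_i\xi_if(v_i)\Big|\Big).
\]
A single function bounded by one has $\Psi\le2a$. The functional $\Psi$ is subadditive under unions and unchanged by $\aco$. Contraction gives $\Psi(\sigma(F))\le2\Psi(F)$. Jensen's inequality, with independent $u_i\sim P(v_i,\cdot)$, gives $\Psi(\bP F)\le\Psi(F)$.

Hence $\Psi(\Nc_0)\le4(d+1)a$ and $\Psi(\Nc_l)\le4a+4\Psi(\Nc_{l-1})$. By induction $\Psi(\Nc_l)\le4\cdot5^l(d+1)a$, and summing gives $\Psi(\F_L)\le e^\Lambda a$. By Jensen's inequality, the quantity in the lemma is at most $(\Lambda+s^2n/2)/(sn)$. Take $s=\sqrt{2\Lambda/n}$.
\end{proof}

\begin{lemma}\label{step.lem}
Let $\mu$ be a probability distribution with support $U\subset V$, and put $k=\min\{\kappa(\G),|U|\}$. For every $n\ge1$ there are a set $U'\subset V$ with $|U'|\le n$ and a stochastic matrix $\bQ$ from $U$ to $U'$ such that
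\[
\sup_{f\in\F_L}\|\bQ f_\G-\bP f_\G\|_{L^1(\mu)}\le14\sqrt{(\Lambda+k)/n}.
\]
\end{lemma}

\begin{proof}
Write $f$ for $f_\G$. Put $q=\mu\bP$, and $K(v,u)=P(v,u)/q(u)$ when $q(u)>0$. Draw $u_1,\ldots,u_n$ independently from $q$, and set
\[
\widehat\bP f(v)=\frac1n\sum_iK(v,u_i)f(u_i).
\]
For $g:U\to[-1,1]$, the function $g^*(u)=\sum_v\mu(v)K(v,u)g(v)$ takes values in $[-1,1]$. By duality,
\[
W:=\sup_f\|\widehat\bP f-\bP f\|_{L^1(\mu)}
=\sup_{f,g}\Big(\frac1n\sum_i(g^*f)(u_i)-\E_q(g^*f)\Big).
\]
We have $g^*f=(g^*+f)^2/4-(g^*-f)^2/4$, and $t^2/4$ is $1$-Lipschitz on $[-2,2]$. Symmetrization, contraction and Lemma \ref{rad.lem} therefore give
\[
\E W\le4\sqrt{2\Lambda/n}+4\,\E\sum_v\mu(v)\Big|\frac1n\sum_i\xi_iK(v,u_i)\Big|.
\]
By the Cauchy--Schwarz inequality, the square of the last expectation is at most
\[
\frac1n\sum_{u:\,q(u)>0}\ \sum_{v\in U}\frac{\mu(v)P(v,u)^2}{q(u)}
\le\frac1n\sum_u\max_{v\in U}P(v,u)\le\frac kn.
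\]
So some sample satisfies $W\le7\sqrt{(\Lambda+k)/n}$.

Let $U'$ be the set of sampled vertices. Obtain $\bQ$ by normalizing the rows of $\widehat\bP$, replacing a zero row by any distribution on $U'$. Then $\widehat\bP f=(\widehat\bP1)\,\bQ f$, so $|\bQ f-\widehat\bP f|\le|1-\widehat\bP1|$. Since $1\in\F_L$, the error of $\bQ$ is at most $2W$.
\end{proof}

\begin{lemma}\label{compare.lem}
Let $\Hc=(U,\bQ,\bx',\rho')$ be layered with levels $U_0,\ldots,U_J$, and put $\rho_j=\rho'\bQ^j$.

{\rm(a)} Let $\G$ be a graph and let $\iota:U\to V$ preserve features. Suppose that
\[
\|\bQ(f_\G\circ\iota)-(\bP f_\G)\circ\iota\|_{L^1(\rho_j)}\le\eta\qquad(j<J,\ f\in\F_J).
\]
Then $\|f_\Hc-f_\G\circ\iota\|_{L^1(\rho')}\le J\eta$ for all $f\in\F_J$.

{\rm(b)} If $J\ge1$ and $\eta>0$, there is an undirected graph $\Hc'$ on a subset of $U$, with the same features and readout, such that $\|f_\Hc-f_{\Hc'}\|_{L^1(\rho')}\le\eta$ for all $f\in\F_J$.
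\end{lemma}

\begin{proof}
(a) We show that $\|f_\Hc-f_\G\circ\iota\|_{L^1(\rho_j)}\le l\eta$ whenever $f\in\Nc_l$ and $j+l\le J$. This is clear for $l=0$. For $g\in\Nc_{l-1}$, the induction hypothesis gives
\[
\|\bQ g_\Hc-(\bP g_\G)\circ\iota\|_{L^1(\rho_j)}
\le\|g_\Hc-g_\G\circ\iota\|_{L^1(\rho_{j+1})}+\eta\le l\eta.
\]
Absolutely convex combinations and $\sigma$ do not increase the error, which completes the induction.

(b) Delete the vertices $v\in U_j$ with $\rho_j(v)=0$. Give the edge between $v\in U_j$ and $u\in U_{j+1}$ the weight $R^j\rho_j(v)Q(v,u)$. At levels below $J$, the new rows differ from those of $\bQ$ by at most $2/(R+1)$ in $\ell^1$-norm. Apply (a) with $\iota$ the identity and $R$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper.thm}]
Draw $n_0=\lceil C'\Lambda\epsilon^{-2}\rceil$ vertices independently from $\rho$, with $C'$ a large absolute constant. By symmetrization, contraction and Lemma \ref{rad.lem}, some sample has an empirical distribution $\rho_0$ that reproduces all mean outputs and all mean losses on $\G$ within $\epsilon/4$. Let $U_0$ be its support.

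For $0\le j<L$, apply Lemma \ref{step.lem} to $\rho_j$ with sample size
\[
n_{j+1}=\big\lceil(56L/\epsilon)^2(\Lambda+\min\{\kappa(\G),n_j\})\big\rceil.
\]
This gives a matrix $\bQ_j$ with error at most $\epsilon/(4L)$. Put $\rho_{j+1}=\rho_j\bQ_j$, and let $U_{j+1}$ be its support.

Disjoint copies of $U_0,\ldots,U_L$, with transitions $\bQ_j$ and readout $\rho_0$, form a layered graph. By Lemma \ref{compare.lem}(a), it reproduces all mean outputs and losses within $\epsilon/2$. Part (b) makes it undirected at an additional cost $\epsilon/4$. Finally, since $n_j\ge\Lambda$, the recursion yields
\begin{equation}\label{levels.eq}
n_j\le\min\{B(\Lambda+\kappa(\G)),\ \Lambda B^{j+1}\}.
\end{equation}
Summing over $0\le j\le L$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{relu.thm}}\label{relu.pf}

The upper bound follows from Theorem \ref{upper.thm}. All three lower bounds rest on the next lemma. If each step of a walk reveals a fresh symbol, and the last vertex remembers all the symbols, then there must be many vertices.

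\begin{lemma}\label{chain.lem}
Let $Z_0,\ldots,Z_J$ be the random walk of a graph with $n$ vertices. For $0\le j\le J$, let $A_j$ be a function of $Z_J$, and let $\nu_{j,i}$ be its conditional law given $Z_i$. Let $\mu_j$ be uniform on a finite set $S_j$. Suppose that, for all $j$,
\[
\E\|\nu_{j,j}\|_2^2\ge1-\eta,\qquad \E\,\TV(\nu_{j,j-1},\mu_j)\le\eta,
\]
where $\eta\le1/(6(J+1))$. Then $n\ge\frac12\prod_j|S_j|$.
\end{lemma}

\begin{proof}
Let $B_j$ be a most likely value under $\nu_{j,j}$, chosen as a function of $Z_j$. Since $\max_a\nu(a)\ge\|\nu\|_2^2$ for every probability vector $\nu$, we have $\Pb(A_j\ne B_j)\le\eta$. So the law of $B_j$ given $Z_{j-1}$ is within $2\eta$ of $\mu_j$ in expected total variation. By the Markov property and convexity, the same holds for the law of $B_j$ given $B_0,\ldots,B_{j-1}$.

Replacing one coordinate at a time shows that the law of $(B_0,\ldots,B_J)$ is within $2(J+1)\eta$ of $\bigotimes_j\mu_j$. The law of $(A_0,\ldots,A_J)$ is therefore within $3(J+1)\eta\le1/2$ of it. This vector takes at most $n$ values, so that distance is at least $1-n/\prod_j|S_j|$.
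\end{proof}

To read symbols from synthetic features, we use the existence of probabilistically checkable proofs of proximity.

\begin{lemma}[\cite{BGHSV,DR}]\label{pcp.lem}
There is an absolute constant $q$ with the following property. For every Boolean circuit of size $s\ge2$, counting its inputs, there are at most $s^q$ auxiliary Boolean variables and a list of at most $s^q$ constraints, each on at most $q$ input or auxiliary variables, such that:
\begin{itemize}
\item[(i)] every accepted input extends to an assignment satisfying all the constraints;
\item[(ii)] if an input has relative Hamming distance more than $1/8$ from every accepted input, then each of its extensions violates at least half of the constraints.
\end{itemize}
\end{lemma}

In the rest of this subsection, $C$ denotes absolute constants. For $\omega,a\in\mathbb F_2^k$, we regard the inner product $\omega\cdot a$ as an element of $\{0,1\}$.

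\begin{lemma}\label{decode.lem}
There is an absolute constant $C_1\ge1$ such that every nonempty $S\subset\mathbb F_2^k$, $k\ge1$, admits a dimension $D\le2^{C_1k}$, maps $\enc:S\to\{0,1\}^D$ and $\dec:\R^D\to S$, and a family $\mathcal A$ of affine forms with the following properties.
\begin{itemize}
\item[(i)] The first $2^k$ coordinates are indexed by $\omega\in\mathbb F_2^k$, and $\enc(a)_\omega=\omega\cdot a$.
\item[(ii)] Every $\alpha\in\mathcal A$ vanishes on $\enc(S)$ and satisfies $\|\alpha\|_1\le C$.
\item[(iii)] Suppose that a random vector $\bY\in\R^D$ satisfies $\E\dist(Y_i,\{0,1\})\le\delta$ for all $i$, and $\Pb(|\alpha(\bY)|\ge1/2)\le\delta$ for all $\alpha\in\mathcal A$. Then $\E|Y_\omega-\omega\cdot\dec(\bY)|\le C\delta$ for every $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $(\omega\cdot a)_\omega$ the word of $a$. A circuit of size $O(4^k)$ accepts exactly the words of the elements of $S$. Apply Lemma \ref{pcp.lem} to it. Add the linearity constraints $y_\omega\oplus y_\zeta\oplus y_{\omega+\zeta}=0$ for all $\omega,\zeta$.

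For each constraint, introduce a variable $w_\beta$ for each of its satisfying assignments $\beta$. Put into $\mathcal A$ the form $\sum_\beta w_\beta-1$, and the form $y_i-\sum_{\beta:\beta_i=1}w_\beta$ for each variable $y_i$ of the constraint. A Boolean vector on which these forms vanish satisfies the constraint. Let $\enc(a)$ extend the word of $a$ so that all forms vanish. This gives (i), (ii) and the bound on $D$.

Let $\bar\bY$ be the coordinatewise rounding of $\bY$ to $\{0,1\}^D$. Let $\dec(\bY)$ be an element of $S$ whose word is nearest to $(\bar Y_\omega)_\omega$. The forms have integer coefficients, so $\alpha(\bar\bY)\ne0$ implies $|\alpha(\bY)|\ge1/2$ or $|\alpha(\bY)-\alpha(\bar\bY)|\ge1/2$. By Markov's inequality, $\bar\bY$ violates any fixed constraint with probability at most $C\delta$. By Lemma \ref{pcp.lem}(ii), outside an event of probability $C\delta$, the vector $(\bar Y_\omega)_\omega$ is within relative distance $1/8$ of the word of $\dec(\bY)$.

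We finish with the self-correction argument of \cite{BLR}. Outside that event, if $\bar Y_\omega\ne\omega\cdot\dec(\bY)$, then the linearity constraint for $(\omega,\zeta)$ fails for at least $3/4$ of all $\zeta$. Hence $\Pb(\bar Y_\omega\ne\omega\cdot\dec(\bY))\le C\delta$, and (iii) follows.
\end{proof}

For $t\ge1$ and $m=2^r$, consider the set of $tm$ points
\[
S(t,m)=\{(e_i,a,a^3):\ 1\le i\le t,\ a\in\mathbb F_m\}\subset\mathbb F_2^{t+2r},
\]
where the $e_i$ are the standard basis vectors of $\mathbb F_2^t$. Write $\hat\lambda(\omega)=\sum_z\lambda(z)(-1)^{\omega\cdot z}$. The next lemma is an instance of the fourth moment method \cite{Berger}.

\begin{lemma}\label{sidon.lem}
Every real function $\lambda$ on $S(t,m)$ satisfies $\|\lambda\|_1\le\sqrt{3m}\max_\omega|\hat\lambda(\omega)|$. If $t=1$, the maximum can be replaced by the average over $\omega$.
\end{lemma}

\begin{proof}
In characteristic two, $a^3+b^3+c^3+(a+b+c)^3=(a+b)(b+c)(c+a)$. So four points of $S(1,m)$ sum to zero only if they coincide in pairs. For $t=1$ this gives $\E_\omega\hat\lambda^4\le3\|\lambda\|_2^4$, while $\E_\omega\hat\lambda^2=\|\lambda\|_2^2$. H\"older's inequality yields
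\[
\E_\omega|\hat\lambda|\ge\|\lambda\|_2/\sqrt3\ge\|\lambda\|_1/\sqrt{3m}.
\]
In general, split $\lambda$ into parts $\lambda_1,\ldots,\lambda_t$ according to $e_i$. The first $t$ bits of $\omega$ control the signs of the $\hat\lambda_i(\omega)$ separately. Hence $\max_\omega|\hat\lambda|\ge\sum_i\E_\omega|\hat\lambda_i|$, and the case $t=1$ applies to each term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{relu.thm}]
Let $m$ be the largest power of two not exceeding $c((L+1)\epsilon)^{-2}$, where $c\le1$ is a small absolute constant. Put $t=\lfloor(\log_2d)/(2C_1)\rfloor$ and $C_0=8C_1$. Fix $0\le J\le L$ and $1\le m_0\le tm$. Choose $S_0\subset S(t,m)$ of size $m_0$, and let $S_j=S(1,m)$ for $1\le j\le J$. Let $\enc_j$ and $\dec_j$ be the maps of Lemma \ref{decode.lem} for $S_j$.

\medskip\noindent\emph{Step 1: the hard graph.}
Let $\T$ be the layered forest with levels $U_j=S_0\times\cdots\times S_j$, $0\le j\le J$. Its readout is uniform on $U_0$, and each step of its walk appends a uniform symbol. The leaf $(a_0,\ldots,a_J)$ has the feature
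\[
(\enc_0(a_0),\ldots,\enc_J(a_J)),
\]
padded with zeros. All other features are zero. This uses at most $(L+1)m^{2C_1}2^{C_1t}\le\epsilon^{-4C_1}\sqrt d\le d$ coordinates.

For $J\ge1$, let $\G$ be the simple graph obtained by forgetting the directions and joining all sibling leaves. Its minimum degree is $m$, so
\begin{equation}\label{kappa.eq}
\kappa(\G)\le2m_0m^{J-1}.
\end{equation}
For $J=0$ we take $m_0=tm$ and let $\G$ be the complete graph on $U_0$, so that $\kappa(\G)\le2$. In both cases, Lemma \ref{compare.lem}(a) gives $\Delta_J(\T,\G)\le2L/(m+1)\le\epsilon$ for small $\epsilon$.

Let $\Hc$ have $n$ vertices and match $\G$ within $\epsilon$ on all networks with one neuron per layer. We shall prove that
\begin{equation}\label{claim.eq}
n\ge m_0m^J/2.
\end{equation}

\medskip\noindent\emph{Step 2: the tests.}
On any graph, put $\bY=\bx(Z_J)$. For an affine form $\alpha$, a real number $b$ and $0\le i<J$, consider
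\begin{equation}\label{tests.eq}
\E\,\alpha(\bY)_+\qquad\text{and}\qquad\E\big(\pm(\E[\alpha(\bY)_+\mid Z_i]-b)\big)_+.
\end{equation}
After division by $\|\alpha\|_1+|b|$, each of these is the mean output of a network of depth $J$ with one neuron per layer. Indeed, ReLU neurons are nonnegative, so a layer $g\mapsto(\bP g)_+$ simply applies $\bP$. For the second quantity we insert the sign and the bias at layer $J-i$. Thus the values of \eqref{tests.eq} on $\Hc$ and on $\T$ differ by at most $2\epsilon(\|\alpha\|_1+|b|)$.

\medskip\noindent\emph{Step 3: decoding.}
From now on, expectations refer to the walk on $\Hc$. We have $|y|=y_++(-y)_+$ and
\[
\dist(y,\{0,1\})=(-y)_++y_+-2(y-\tfrac12)_++2(y-1)_+.
\]
By the first test in \eqref{tests.eq}, the $j$-th block $\bY_j$ of $\bY$ therefore satisfies the hypotheses of Lemma \ref{decode.lem}(iii) with $\delta=C\epsilon$. With $A_j=\dec_j(\bY_j)$, we obtain
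\begin{equation}\label{decoded.eq}
\E|(Y_{j,\omega})_+-\omega\cdot A_j|\le C\epsilon\qquad\text{for all } j,\omega.
\end{equation}

Use the notation $\nu_{j,i}$ and $\mu_j$ of Lemma \ref{chain.lem}, and note that $\hat\nu_{j,i}(\omega)=1-2\E[\omega\cdot A_j\mid Z_i]$. On $\T$, the coordinate $Y_{j,\omega}$ is a Boolean function of $Z_j$ and is independent of $Z_{j-1}$. We test the first property by applying $\dist(\cdot,\{0,1\})$ to the conditional mean given $Z_j$. We test the second by applying $|\cdot-b|$ to the conditional mean given $Z_{j-1}$, where $b=(1-\hat\mu_j(\omega))/2$. By \eqref{tests.eq} and \eqref{decoded.eq},
\begin{equation}\label{fourier.eq}
\E\,\hat\nu_{j,j}(\omega)^2\ge1-C\epsilon,\qquad
\E|\hat\nu_{j,j-1}(\omega)-\hat\mu_j(\omega)|\le C\epsilon
\end{equation}
for all $j$ and $\omega$. The first inequality is trivial for $j=J$. For $j=0$, the second uses only the first test in \eqref{tests.eq}.

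Averaging the first inequality over $\omega$ gives $\E\|\nu_{j,j}\|_2^2\ge1-C\epsilon$. The second inequality and Lemma \ref{sidon.lem} give
\[
\E\,\TV(\nu_{j,j-1},\mu_j)\le C\epsilon\sqrt m.
\]
Here we use the average over $\omega$ when $j\ge1$. When $j=0$ we use the maximum, which is allowed because $\nu_{0,-1}$ is not random. If $c$ is small enough, Lemma \ref{chain.lem} proves \eqref{claim.eq}.

\medskip\noindent\emph{Step 4: choice of parameters.}
The case $J=0$ gives $N_L(\epsilon,d,\kappa)\ge tm/2$. Next let $K=\min\{\kappa/2,tm^L\}\ge1$. Take the least $J\ge1$ with $K\le tm^J$, and put $m_0=\lfloor K/m^{J-1}\rfloor$. Then $1\le m_0\le tm$ and $K/2\le m_0m^{J-1}\le K$. By \eqref{kappa.eq} and \eqref{claim.eq}, we get $N_L(\epsilon,d,\kappa)\ge Km/4$. Since $m\asymp\epsilon^{-2}$ and $t\asymp\ln d$, these two bounds prove the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{scalar.thm}}\label{scalar.pf}

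For the upper bound, take the layered graph from the proof of Theorem \ref{upper.thm}. Round the features of its last level to a grid of mesh $\epsilon/4$. This changes every output by at most $\epsilon/4$. Then merge the vertices of that level that have equal features, which changes no output on $U_0$. By \eqref{levels.eq}, at most $O(\epsilon^{-2L}+\epsilon^{-d})$ vertices remain. Lemma \ref{compare.lem}(b) makes the graph undirected.

For the lower bound we may assume that $d=1$. Fix an integer $h\ge1$, and put $k=4h^2$ and $D=kL$. Constants below depend on $h$ and $L$. For a large integer $m$, set $b=\lceil(hm^{2h})^{1/k}\rceil$, so that $b^2\le Cm^{1/h}$.

\medskip\noindent\emph{Step 1: the symbols.}
Choose $S\subset\{0,\ldots,b-1\}^k$ of size $m$ such that distinct multisets of $h$ elements of $S$ have distinct sums. This can be done greedily. A new point $z$ is excluded only if, for some $1\le i\le h$, the point $iz$ is a sum of $h$ old points minus a sum of $h-i$ old points. This excludes at most $hm^{2h-1}<b^k$ points.

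Let $\theta$ be uniform on $[-\pi,\pi]^k$. For $T\subset S$, put $g_T(\theta)=\sum_{a\in T}e^{-\mathrm i\theta\cdot a}$. Expanding the power, as in \cite{Rudin}, gives $\E_\theta|g_T|^{2h}\le h!\,m^h$.

Let $\mu$ be uniform on $S$. Let $\nu$ be any probability distribution on $\mathbb Z^k$, with characteristic function $\hat\nu$. Then $(\mu-\nu)(T)=\E_\theta[(\hat\mu-\hat\nu)g_T]$. Split this expectation according to whether $|g_T|\le\tau:=m^{1/2+1/h}$. The part where $|g_T|>\tau$ is at most $2h!\,m^h\tau^{1-2h}\le Cm^{-1/2}$. Maximizing over $T\subset S$, we obtain
\begin{equation}\label{rudin.eq}
\TV(\nu,\mu)\le m^{1/2+1/h}\,\E_\theta|\hat\nu-\hat\mu|+Cm^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the hard graph.}
Let $\T$ be the layered forest with $U_j=S^{j+1}$ for $j\le L-1$, with uniform readout on $U_0$ and uniform steps. Give each $y\in U_{L-1}\subset\{0,\ldots,b-1\}^D$ exactly $Db$ children. For $1\le i\le D$, let $y_i$ of them have the feature $i/D$. All other features are zero. By Lemma \ref{compare.lem}(b), it suffices to bound from below the order of a graph $\Hc$ with $\Delta_L(\T,\Hc)\le2\epsilon$.

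Put $\phi_i(x)=(1-|Dx-i|)_+$. On any graph, define $\bY\in[0,Db]^D$ by
\[
Y_i=Db\,\E[\phi_i(\bx(Z_L))\mid Z_{L-1}].
\]
Split $\bY$ into blocks $\bY_0,\ldots,\bY_{L-1}\in\R^k$. On $\T$ we have $\bY=Z_{L-1}$.

\medskip\noindent\emph{Step 3: the tests.}
Each $\phi_i$ is a combination of three ReLUs, so $\phi_i\in C\aco\Nc_0$. A Lipschitz function $\psi$ on $[-R,R]$ whose derivative has bounded variation satisfies
\begin{equation}\label{taylor.eq}
\psi(y)=\psi(-R)+\psi'(-R+)(y+R)_++\int_{(-R,R)}(y-s)_+\,d\psi'(s).
\end{equation}
Let $g$ be one of $\dist(Y_i,\mathbb Z)$, $\cos(\theta\cdot\bY_j)$ and $\sin(\theta\cdot\bY_j)$. Apply \eqref{taylor.eq} with $R=Cb$. The derivative has variation at most $Cb$, and each ReLU that occurs belongs to $Cb\,\Nc_1$. So $g$, as a function of $Z_{L-1}$, is a limit of elements of $Cb^2\aco\Nc_1$, uniformly over all graphs.

Recall that $\bP\Nc_l\subset\Nc_{l+1}$ for ReLU. Applying \eqref{taylor.eq} again, now on $[-1,1]$, we find that each of
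\[
\E g,\qquad\E\big(\E[g\mid Z_i]\big)^2,\qquad\E\big|\E[g\mid Z_i]-s\big|\qquad(0\le i\le L-2,\ |s|\le1)
\]
differs between $\T$ and $\Hc$ by at most $Cb^2\epsilon$.

\medskip\noindent\emph{Step 4: conclusion.}
On $\Hc$, let $A_j$ be the rounding of $\bY_j$ to $\mathbb Z^k$. The first test gives $\E\|\bY_j-A_j\|_1\le Cb^2\epsilon$. We may therefore replace $\bY_j$ by $A_j$ in the trigonometric tests. In the notation of Lemma \ref{chain.lem} with $J=L-1$, this gives, for all $j$ and $\theta$,
\[
\E|\hat\nu_{j,j}(\theta)|^2\ge1-Cb^2\epsilon,\qquad
\E|\hat\nu_{j,j-1}(\theta)-\hat\mu(\theta)|\le Cb^2\epsilon.
\]
The first inequality is again trivial for $j=J$.

By Parseval's identity and \eqref{rudin.eq}, the two inequalities in Lemma \ref{chain.lem} hold with $\eta=C(m^{1/2+2/h}\epsilon+m^{-1/2})$. Take $m=\lfloor c\,\epsilon^{-2h/(h+4)}\rfloor$ with $c$ small. For small $\epsilon$, the lemma shows that $\Hc$ has at least $m^L/2$ vertices. Choosing $h$ large completes the proof. \qed

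\subsection{Proof of Theorem \ref{smooth.thm}}\label{smooth.pf}

Constants in this subsection may depend on $\sigma$, $L$ and $\gamma$.

\medskip\noindent\emph{Upper bound.}
We use the bias estimate for nested Monte Carlo; compare \cite{Rainforth}. From a vertex $v$, grow a directed tree of depth $L$ by drawing $k$ children of each vertex $u$ independently from $P(u,\cdot)$. Let $\tilde f(v)$ be the value of $f$ at its root. We claim that for all $v$ and all $f\in\Nc_l$ with $l\le L$,
\begin{equation}\label{bias.eq}
\E(\tilde f(v)-f_\G(v))^2\le C/k,\qquad|\E\tilde f(v)-f_\G(v)|\le C/k.
\end{equation}

For $l=0$ there is no error. If \eqref{bias.eq} holds for $g$, then it holds for $\bP g$, whose value at the root is an average of $k$ independent variables bounded by one. Both bounds pass to absolutely convex combinations. They pass through $\sigma$ by the Lipschitz property and Taylor's formula of second order. This proves the claim.

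Take $k=\lceil C/\epsilon\rceil$. Draw $\lceil C\Lambda\epsilon^{-2}\rceil$ independent trees with roots distributed as $\rho$, and put the uniform readout on the roots. Apply symmetrization and Lemma \ref{rad.lem} to this forest. Together with \eqref{bias.eq}, this shows that some outcome is within $\epsilon/2$ of $\G$ in $\Delta_L$. It has $O(\Lambda\epsilon^{-L-2})$ vertices, and Lemma \ref{compare.lem}(b) makes it undirected.

\medskip\noindent\emph{Lower bound.}
Fix an integer $R\ge3$ with $2(L+2)/R\le\gamma$, and put $\delta=\epsilon^{1-2/R}$. Let $m'$ and $m$ be the largest powers of two not exceeding $c\delta^{-2}$ and $c\delta^{-1}$ respectively, with $c$ small. Build the forest $\T$ of Section \ref{relu.pf} with $J=L$, $S_0=S(t,m')$ and $S_j=S(1,m)$ for $j\ge1$. Since $m,m'\le((L+1)\epsilon)^{-2}$, it uses at most $d$ features. By Lemma \ref{compare.lem}(b), it suffices to consider a graph $\Hc$ with $\Delta_L(\T,\Hc)\le2\epsilon$.

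Put $\bY=\bx(Z_L)$. We first show that for $\|\alpha\|_1\le1$ and $0\le i\le L$, the quantities
\begin{equation}\label{moments.eq}
\E\,\alpha(\bY)\qquad\text{and}\qquad\E\big(\E[\alpha(\bY)\mid Z_i]\big)^2
\end{equation}
differ between $\T$ and $\Hc$ by at most $C\delta$.

Choose $b\in(-1,1)$ with $\sigma'(b)\sigma''(b)\ne0$, and let $\beta=1-|b|$. Define
\[
\sigma_1(y)=\frac{\sigma(b+\beta y)-\sigma(b-\beta y)}2,\qquad
\sigma_2(y)=\frac{\sigma(b+\beta y)+\sigma(b-\beta y)-2\sigma(b)}4.
\]
These functions vanish at zero to order exactly one and two respectively, and each is an absolutely convex combination of neurons.

For $|s|\le1$, feed $s\alpha(\bx)$ to the input layer. Use $\sigma_1$ in every layer, or else use $\sigma_2$ in layer $L-i$ and $\sigma_1$ in all the others. Either choice gives a network in $\F_L$. Let $F(s)$ be its mean output. In the first case, $F'(0)$ is a fixed nonzero multiple of the first quantity in \eqref{moments.eq}. In the second case, $F''(0)$ is a fixed nonzero multiple of the second quantity.

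Since aggregation is an average, the chain rule gives $|F^{(R)}|\le C$ on every graph. Also $|F_\T-F_\Hc|\le2\epsilon$. Hence the Taylor polynomial of $F_\T-F_\Hc$ of degree $R-1$ is bounded by $C\epsilon$ for $|s|\le\epsilon^{1/R}$. By rescaling and the equivalence of norms on polynomials of bounded degree, its linear and quadratic coefficients are at most $C\delta$. This proves the assertion about \eqref{moments.eq}.

On $[0,1]$ we have $\dist(y,\{0,1\})\le\frac12-2(y-\frac12)^2$, and the right side vanishes on $\{0,1\}$. Also $\Pb(|\alpha(\bY)|\ge1/2)\le4\E\alpha(\bY)^2$. So \eqref{moments.eq} with $i=L$ verifies the hypotheses of Lemma \ref{decode.lem}(iii) on $\Hc$. With $A_j=\dec_j(\bY_j)$, we get $\E|Y_{j,\omega}-\omega\cdot A_j|\le C\delta$.

Now apply \eqref{moments.eq}, after scaling, to the forms $Y_{j,\omega}-1/2$ and $Y_{j,\omega}-(1-\hat\mu_j(\omega))/2$. All the variables are bounded, so replacing $Y_{j,\omega}$ by $\omega\cdot A_j$ costs at most $C\delta$. For every $\omega$ we obtain
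\begin{align*}
\E\,\hat\nu_{j,j}(\omega)^2&\ge1-C\delta&&(0\le j\le L),\\
\E|\hat\nu_{j,j-1}(\omega)-\hat\mu_j(\omega)|^2&\le C\delta&&(1\le j\le L),\\
|\hat\nu_{0,-1}(\omega)-\hat\mu_0(\omega)|&\le C\delta.
\end{align*}
By Lemma \ref{sidon.lem}, the expected total variation distances in Lemma \ref{chain.lem} are at most $C\sqrt{m\delta}$ for $j\ge1$, and at most $C\delta\sqrt{m'}$ for $j=0$. For small $c$ and $\epsilon$, Lemma \ref{chain.lem} shows that the order of $\Hc$ is at least
\[
\tfrac12\,tm'm^L\ge c'\delta^{-L-2}\ln d\ge c'\epsilon^{-L-2+\gamma}\ln d.
\]
This completes the proof. \qed

\section{Conclusion and discussions}\label{conclusion.section}

We have determined the worst-case size of a graph that can stand in for a given graph under all norm-bounded GCNs of a fixed depth. Dense graphs need only about $\epsilon^{-2}\ln d$ vertices. On general graphs, each convolution layer costs a factor $\epsilon^{-2}$ for ReLU and essentially $\epsilon^{-1}$ for smooth activations, and sampling attains these rates.

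The lower bounds concern the worst case, so particular data sets may compress much better. They also use the nonnegativity of the aggregation matrix and the readout, and they do not apply to summaries with signed weights. Two questions remain open. For ReLU and a fixed feature dimension $d>2L$, our arguments place the optimal exponent in $[2L,2L+2]$ without identifying it. For smooth activations, we have not determined the dependence on the sparsity index.

\end{document}
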